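\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\alg}{\textsf{TruMMA}\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gain}{\mathrm{Gain}}

\title{Truthful No-Regret Learning at the Optimal Rate $T/\log^2 T$:\\ A Multi-Scale Momentum Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret algorithms often act on behalf of a user, who supplies the payoffs from which they learn. Low regret does not give the user a reason to supply them honestly: over $T$ rounds, lying to online gradient ascent can earn $\Omega(T)$ more than telling the truth. Existing remedies treat particular auctions or restricted kinds of lies. In this work, we determine how far the incentive to lie can be reduced when both payoffs and lies are arbitrary. We propose \alg (\underline{Tru}thful \underline{M}ulti-scale \underline{M}omentum \underline{A}scent), a deterministic algorithm for online linear optimization that uses no payments and stores $O(\log T)$ vectors. Its regret is $O(\sqrt T)$, and no sequence of false reports gains more than $O(T/\log^2T)$, even if the user knows the future. We prove a matching lower bound: every learner with regret at most $T/10$ admits a lie that gains $\Omega(T/\log^2T)$, even if it may randomize and charge payments. Finally, we show that when agents perturb their feedback locally, the guarantee carries over to decentralized learning in arbitrary large games.
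\end{abstract}

\section{Introduction}

Online learning algorithms are used as agents in automated bidding, pricing and routing. In such deployments, the algorithm does not observe what an outcome is worth. A user tells it, and it makes repeated decisions for her. The usual justification for this arrangement is a regret bound, which says that the agent does nearly as well as the best fixed decision for the payoffs it was given~\cite{zinkevich}.

A regret bound does not say which payoffs the user should give. Kolumbus and Nisan~\cite{kn,kn-auctions} showed that users of standard regret minimizers can profit from misreporting to their own agents. Later work obtained truthfulness in specific auction settings~\cite{kss,agpv}. This leaves a basic question about online learning itself: \emph{can a general-purpose no-regret learner make honest reporting approximately optimal, and if so, at what rate?} Three difficulties arise.

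\begin{itemize}
\item The benchmark depends on the algorithm. An honest user must do as well as every trajectory along which a liar could steer the learner. Making the learner faster, so that it tracks these trajectories, also creates new ones.

\item The learner reacts to the past, whereas a liar can anticipate. If the learner responds with a characteristic delay, then reporting payoffs that much earlier is profitable.

\item There is no money. A price on rapid movement would discourage steering, but it can only be collected by making worse decisions later. What this costs the user depends on payoffs that have not arrived yet.
\end{itemize}

We answer the question with \alg. The algorithm averages $m=\Theta(\log T)$ momentum buffers with geometrically spaced rates. Its delay is spread over so many scales that the averaging operator is within $O(1/m)$ of its time reversal. The algorithm also charges for movement by slightly shrinking its future decision sets. This adds curvature to the liar's optimization problem, so an error of order $1/m$ in the optimality conditions yields a gain of only order $1/m^2$ per round.

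The paper makes three contributions.

\begin{itemize}
\item We prove that \alg has regret $O(\sqrt T)$ and that no lie gains more than $O(T/\log^2T)$ (Theorem~\ref{thm:upper}). On the Euclidean ball, both bounds are independent of the dimension. To our knowledge, no $o(T)$ bound against arbitrary lies and arbitrary payoffs has appeared in the literature.

\item We prove a lower bound of $\Omega(T/\log^2T)$ for every learner with nontrivial regret (Theorem~\ref{thm:lower}). The minimax rate is therefore $\Theta(T/\log^2T)$. Randomization and payments do not improve it, and attaining it costs only a constant factor in regret.

\item We give decentralized dynamics for arbitrary large games under which honest reporting is an approximate ex-post equilibrium (Theorem~\ref{thm:games}).
\end{itemize}

\section{Related works}

\subsection{Incentives of users of learning agents}

Kolumbus and Nisan~\cite{kn,kn-auctions} introduced the game in which users choose what to tell their regret-minimizing agents, and exhibited profitable lies in small games and auctions. Kumar, Schneider and Sivan~\cite{kss} gave a bidding algorithm for first-price auctions that is nearly truthful for a buyer with stochastic values who distorts them through a fixed map. Aggarwal et al.~\cite{agpv} obtained approximate truthfulness with learning agents by randomizing the auction. These results use the structure of auctions, while we allow any linear payoffs and any sequence of reports. Work on strategic opponents~\cite{bmsw,dss} and strategic experts~\cite{fppv} concerns parties whose objective differs from the learner's.

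Kearns et al.~\cite{kprru} showed that adding noise to the feedback of no-regret learners in a large game limits the effect of one player's report on everyone else. We use their idea in Theorem~\ref{thm:games}. Their mediator for general games needs verified reports, because noise does not control the effect of a report on the reporter's own recommendation. Mediators without verification were constructed for congestion games~\cite{rr} and aggregative games~\cite{ckrw}.

\subsection{Learning on many time scales}

Dynamic and adaptive regret~\cite{zinkevich,dgs} compare a learner with a class of moving decisions that is fixed independently of the learner. They do not cover all trajectories that the learner can be made to follow. The closest algorithmic precedent is the swap-regret reduction of Dagan et al.~\cite{ddfg} and Peng and Rubinstein~\cite{pr}, from which we take the idea of averaging over geometrically spaced time scales. Those papers do not study misreports, and their telescoping argument leaves an error of order $1/m$ per round with $m$ scales.

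Our charge for movement is a form of money burning~\cite{hr} and is related to artificial currencies~\cite{gbi}. Our lower bound combines the cyclic monotonicity of truthful rules~\cite{rochet} with the tree-structured noise used in private counting~\cite{dnpr,css}. The logarithm in both bounds is related to the classical logarithmic cost of triangular truncation~\cite{kp}. Table~\ref{tab:comparison} summarizes the guarantees.

\begin{table}[h]
\centering
\small
\caption{Comparison of \alg with earlier learners.}
\label{tab:comparison}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Method} & \textbf{General payoffs} & \textbf{Arbitrary lies} & \textbf{Regret} & \textbf{Gain from lying}\\
\hline
Gradient ascent~\cite{zinkevich} & \checkmark & \checkmark & $O(\sqrt T)$ & $\Theta(T)$\\
First-price bidding~\cite{kss} & $\times$ & $\times$ & $O(\sqrt T)$ & $O(\sqrt T)$\\
\alg (Theorem~\ref{thm:upper}) & \checkmark & \checkmark & $O(\sqrt T)$ & $O(T/\log^2T)$\\
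\hline
Any learner (Theorem~\ref{thm:lower}) & \checkmark & \checkmark & $\le T/10$ & $\Omega(T/\log^2T)$\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation and Motivation}

\subsection{Problem Formulation}

Let $\X\subset\R^d$ be a set of decisions and $\G\subset\R^d$ a set of payoff vectors. We write $g\cdot x$ for the Euclidean inner product and $|x|$ for the norm. The horizon $T$ is known. In round $t$, the learner chooses $x_t\in\X$, the user earns $g_t\cdot x_t$ for a true payoff vector $g_t\in\G$, and she reports some $g_t'\in\G$. The learner sees only the reports.

We write $x_t(g')$ for the decision under the report sequence $g'$. It depends only on $g_1',\dots,g_{t-1}'$. For a randomized learner, $x_t(g')$ denotes the expected decision. All maps are assumed to be measurable.

\begin{definition}[Regret and manipulation gain]
For a given learner, let
\[
\Reg_T=\sup_{g\in\G^T,\;x\in\X}\ \sum_{t=1}^T g_t\cdot\bigl(x-x_t(g)\bigr),
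\qquad
\Gain_T=\sup_{g,\,g'\in\G^T}\ \sum_{t=1}^T g_t\cdot\bigl(x_t(g')-x_t(g)\bigr).
\]
If the learner also charges a bounded expected payment $\pi(g')$, we define $\Gain_T^\pi$ by adding $\pi(g)-\pi(g')$ to the sum in the second supremum. Regret does not include payments.
\end{definition}

Thus honest reporting is within $\Gain_T$ of optimal whatever the user knows about her future payoffs. A learner that ignores its reports has zero gain and linear regret. The problem is to make both quantities small.

\begin{remark}
Gradient ascent has linear gain. Take $\X=\G=[-1,1]$, $x_1=0$ and step size $1/\ell$ for an integer $\ell$. Let $g$ alternate between runs of $2\ell$ values $+1$ and $2\ell$ values $-1$. With honest reports, the iterate spends each run after the first crossing from the wrong endpoint to the right one, and earns $-1$ in total. With the reports $g_t'=g_{t+\ell}$, it moves from $0$ to the right endpoint and back, and earns $\ell$. The gain is $T/2-O(\ell)$ or more.
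\end{remark}

\subsection{Motivating Applications}

\begin{itemize}
\item \textbf{Delegated decisions.} An advertiser reports the value of different placements to an automated agent. She may know about weekly demand or an upcoming promotion before the agent does. The manipulation gain bounds what she can earn by distorting her reports to exploit this knowledge.

\item \textbf{Platforms with many learning agents.} A navigation service runs one learner for each driver. A false report changes the driver's own routes, and it also changes what the other learners observe. A truthful service must control both effects.
\end{itemize}

\section{Solution Approach}

We first define the averaging operator on which the algorithm is built, and then describe the algorithm.

\subsection{Preliminaries}

Assume $T\ge256$, and put $m=\lfloor\frac18\log_2T\rfloor$ and $L=2^m$. We divide time into \emph{epochs} of $L^2\le T^{1/4}$ rounds, and each epoch into $L$ \emph{blocks} of $L$ rounds. For scalar or vector sequences $u,v$ of length $L$, we use the normalized inner product and norm
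\[
\langle u,v\rangle=\frac1L\sum_{t=1}^L u_t\cdot v_t,\qquad \|u\|^2=\langle u,u\rangle .
\]
For $j=1,\dots,m$, define a momentum rate, a weight and an exponential moving average:
\[
\beta_j=2^{-j},\qquad
w_j=\frac{\min(j,m+1-j)^2}{\sum_{i=1}^m\min(i,m+1-i)^2},\qquad
(A_ju)_t=\sum_{s=1}^{t-1}\beta_j(1-\beta_j)^{t-s-1}u_s .
\]
Our averaging operator, its symmetric part and its asymmetry are
\[
K=\sum_{j=1}^m w_jA_j,\qquad S=\tfrac12(K+K^\top),\qquad H=K-K^\top .
\]
The matrix $K$ is nonnegative and strictly lower triangular. Its row and column sums are at most one, so its operator norm is at most one. We measure movement by
\[
Q(u,v)=\langle u,(I-S)v\rangle,\qquad Q(u)=Q(u,u)=\langle u,u-Ku\rangle\in[0,2\|u\|^2].
\]
The support function of $\X$ is $h(y)=\max_{x\in\X}y\cdot x$. The letter $C$ denotes an absolute constant that may change between occurrences.

\begin{algorithm}[ht]
\caption{The core of \alg in one epoch. Ties are broken by a fixed rule.}
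\label{alg:core}
\begin{algorithmic}[1]
\FOR{each block $b=1,\dots,L$}
\STATE Set the credit $\lambda_b=1-\frac18(Kc)_b$ and the price $\nu_b=\frac14(K\mu)_b$.
\FOR{each round $t=1,\dots,L$ of the block}
\STATE Propose $x_{b,t}=(Kz_b)_t$.
\STATE Choose $z_{b,t}\in\arg\max_{z\in\lambda_b\X}\bigl\{(Kg_b)_t\cdot z-\frac{\nu_b}{2}|z-x_{b,t}|^2\bigr\}$.
\STATE Set $y_{b,t}=(Kg_b)_t-\nu_b(z_{b,t}-x_{b,t})$.
\STATE Receive the report $g_{b,t}$.
\ENDFOR
\STATE Record the movement $c_b=Q(z_b)$ and the value of credit $\mu_b=\langle y_b,z_b\rangle/\lambda_b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Truthful learning with multi-scale momentum}

Algorithm~\ref{alg:core} applies $K$ across rounds in lines 4 to 6 and across blocks in line 2. Since $K$ is strictly lower triangular, it only reads values that have already been computed. Within a block, the algorithm takes a proximal step along the averaged reports and proposes the average of its earlier steps.

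Line 2 implements the charge. Movement in one block reduces the credit of later blocks, which shrinks their decision sets toward the origin. A unit of credit in block $b$ is worth $\mu_b$ to the user, so the correct price for movement is $\frac14K^\top\mu$. This quantity depends on the future, and the algorithm uses $\frac14K\mu$ in its place. Likewise, the correct direction in line 5 is $K^\top g_b$, and the algorithm uses $Kg_b$. Both errors are governed by $H$.

The full algorithm restarts the core in every epoch and mixes its proposal $x^{\mathrm c}_t$ slowly with ordinary gradient ascent. Here $t$ ranges over all $T$ rounds, $g_t$ is the report, and $\Pi$ denotes Euclidean projection. Starting from $x_1^{\mathrm o}=0$ and $\alpha_1=1$, \alg plays $x_t$ and updates as follows:
\begin{equation}\label{eq:outer}
\begin{aligned}
x_t&=\alpha_tx_t^{\mathrm c}+(1-\alpha_t)x_t^{\mathrm o},\\
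x_{t+1}^{\mathrm o}&=\Pi_\X\Bigl(x_t^{\mathrm o}+\frac{g_t}{\sqrt{\Lambda T}}\Bigr),\qquad
\alpha_{t+1}=\Pi_{[0,1]}\Bigl(\alpha_t+\frac{g_t\cdot(x_t^{\mathrm c}-x_t^{\mathrm o})}{2\sqrt T}\Bigr).
\end{aligned}
\end{equation}
The parameter $\Lambda$ is defined in Assumption~\ref{ass:geometry}. Each $A_j$ is maintained by a one-step recursion. A round therefore takes $O(d\log T)$ arithmetic operations and two projections onto $\X$, one of which becomes a linear maximization when $\nu_b=0$.

\section{Theoretical Analysis}

We state the guarantee for one user, the matching lower bound, and the extension to games. The proofs are in the appendices.

\subsection{Regret and truthfulness analysis}

\begin{assumption}[Geometry]\label{ass:geometry}
The set $\X$ is compact and convex, contains the origin, and lies in the unit ball. We have $|g\cdot x|\le1$ for all $g\in\G$ and $x\in\X$, and $\G\subseteq\Lambda\X$ for some $\Lambda\ge1$.
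\end{assumption}

\begin{remark}
The assumption implies $|g|^2\le\Lambda$ on $\G$. If $\X$ and $\G$ are the unit ball, then $\Lambda=1$ in every dimension. For $k$ experts, represent a distribution $p$ by $x=p-\mathbf 1/k$ and a reward vector $r\in[0,1]^k$ with mean $\bar r$ by $g=r-\bar r\mathbf 1$. Then $g\cdot x=r\cdot p-\bar r$, so differences of rewards are preserved. Since $(g+\mathbf 1)/k$ is a distribution, we may take $\Lambda=k$.
\end{remark}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:geometry}, for every $T\ge256$, \alg satisfies
\[
\Reg_T\le3\sqrt{\Lambda T},\qquad \Gain_T\le\frac{C\Lambda T}{\log^2T}.
\]
If $\X=-\X$, the second bound also holds with $-x_t(g')$ in place of $x_t(g')$.
\end{theorem}

\begin{remark}
The algorithm is deterministic and the bounds hold for every pair of sequences. They therefore extend to concave payoffs $f_t$ with gradients in $\G$, when honesty means reporting $g_t=\nabla f_t(x_t)$, because $f_t(x)-f_t(x_t)\le g_t\cdot(x-x_t)$. The proof is in Appendix~\ref{app:upper}.
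\end{remark}

\subsection{Optimality analysis}

\begin{theorem}\label{thm:lower}
Let $\X=\G=[-1,1]$ and $T\ge2$. Every learner with $\Reg_T\le T/10$, randomized or not, satisfies
\[
\Gain_T^\pi\ \ge\ \frac{T}{4000\,\lceil\log_2T\rceil^2}
\]
for every bounded payment rule $\pi$, including $\pi=0$.
\end{theorem}

\begin{remark}
Restricting payoffs to one coordinate gives the same bound on the unit ball in any dimension. For $k\ge2$ experts, give the first expert reward $(1+g_t)/2$ and all others $(1-g_t)/2$. This transfers the theorem with the regret threshold and the bound both halved. Hence the optimal gain is $\Theta(T/\log^2T)$ on every Euclidean ball and for every fixed number of experts. In particular, no no-regret learner has gain $O(T^{1-a})$ for a constant $a>0$. The proof is in Appendix~\ref{app:lower}.
\end{remark}

\subsection{Decentralized learning in large games}

Consider $n$ users with $k$ actions each. In round $t$, user $i$ has a utility function $u_t^i:[k]^n\to[0,1]$. These functions are fixed in advance and may vary with $t$.

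\begin{assumption}[Large game~\cite{kprru}]\label{ass:large}
For all $t$ and all $j\ne i$, changing the action of user $j$ changes $u_t^i$ by at most $\gamma$.
\end{assumption}

Each user's agent runs \alg on $k$ experts. In round $t$, agent $i$ samples an action $a_t^i$ from its current distribution, independently of the other agents. Its user then reports $r_t^i\in[0,1]^k$, where the honest report is $u_t^i(\cdot,a_t^{-i})$. The agent perturbs the report locally by drawing independent bits
\begin{equation}\label{eq:noise}
\hat r_t^i(a)\sim\mathrm{Bernoulli}\bigl(\tfrac14+\tfrac12r_t^i(a)\bigr),\qquad a\in[k],
\end{equation}
and passes $\hat r_t^i$ to \alg.

\begin{theorem}\label{thm:games}
Let Assumption~\ref{ass:large} hold and let $T\ge256$. An honest user has expected regret at most $6\sqrt{kT}$ against each fixed action. If all other users are honest, no reporting strategy raises her expected average utility above that of honest reporting by more than
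\[
\frac{Ck}{\log^2T}+2\gamma\sqrt{nkT}.
\]
This holds even if her strategy depends on all utility functions and on the whole history.
\end{theorem}

\begin{remark}
For fixed $k$, Theorem~\ref{thm:lower} shows that the first term is necessary for agents with low regret, even when $\gamma=0$. For a long horizon, the agents can restart every $T_0$ rounds and the theorem applies to each complete period. When $nk\gamma^2\le2^{-16}$, the choice $T_0=\lfloor(nk\gamma^2)^{-1/2}\rfloor$ gives an average gain of $O\bigl(k/\log^2(1/(nk\gamma^2))\bigr)$.
\end{remark}

With two actions, the user may also be allowed to override her agent. A \emph{weak mediator}~\cite{kprru,ckrw} collects unverified reports of utility functions for a one-shot game and privately recommends an action to each user. It has error $\eta$ if, for all true utilities, no single user can gain more than $\eta$ in expectation by opting out, or by misreporting and playing any function of her recommendation.

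\begin{corollary}\label{cor:mediator}
Two-action games satisfying Assumption~\ref{ass:large} with $0<n\gamma^2\le2^{-16}$ have a weak mediator with error $O\bigl(1/\log^2(1/(n\gamma^2))\bigr)$. For $\gamma=1/n$, the error is $O(1/\log^2n)$ and the mediator makes $O(n^{3/2})$ utility evaluations.
\end{corollary}

Both results are proved in Appendix~\ref{app:games}. Theorem~\ref{thm:lower} concerns online learners, and we do not claim that the rate in the corollary is optimal among all mediators.

\section{Conclusion}

The smallest incentive to lie that a no-regret learner can guarantee is $\Theta(T/\log^2T)$. A deterministic algorithm with logarithmically many momentum buffers attains this rate together with $O(\sqrt T)$ regret, and local noise extends the guarantee to large games. Our bounds match up to an absolute constant on Euclidean balls. For $k$ experts they differ by a factor of order $k$, and the optimal dependence on $k$ remains open.

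\appendix

\section{Proof of the upper bound}\label{app:upper}

\subsection{Basic lemmas}

The first three lemmas concern only the operator $K$. We set $w_{m+1}=0$ and
\[
\varepsilon=\sum_{j=1}^m w_j\beta_j,\qquad H_l=\sum_{j=1}^l(A_j-A_j^\top).
\]

\begin{lemma}[Weights]\label{lem:weights}
The following statements hold.
\begin{enumerate}
\item[(a)] $w_j\le24\min(j,m+1-j)^2/m^3$ and $|w_j-w_{j+1}|\le48(m+1-j)/m^3$.
\item[(b)] For $0\le r\le m$, the first $r$ weights sum to at least $r^3/(24m^3)$, and so do the last $r$.
\item[(c)] $\varepsilon\le144/m^3$, and the all-ones sequence satisfies $Q(\mathbf 1)\le\min(1,2\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_j=\min(j,m+1-j)$. For $r\le m$, we have $\sum_{j\le r}n_j^2\ge\sum_{j\le\lceil r/2\rceil}j^2\ge r^3/24$. In particular, the normalizing sum lies between $m^3/24$ and $m^3$. Together with the symmetry $w_j=w_{m+1-j}$, this proves (b) and the first part of (a). The second part follows from $|n_j^2-n_{j+1}^2|\le n_j+n_{j+1}\le2(m+1-j)$.

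For (c), we have $\varepsilon\le24m^{-3}\sum_{j\ge1}j^22^{-j}=144m^{-3}$. Moreover,
\[
Q(\mathbf 1)=\sum_jw_j\,\frac1L\sum_{t=1}^L(1-\beta_j)^{t-1}.
\]
This is at most $1$, and it is at most $\sum_jw_j2^{j-m}$, which equals $2\varepsilon$ by symmetry.
\end{proof}

\begin{lemma}[Asymmetry within a block]\label{lem:phase}
Each $H_l$ has operator norm at most $24$. If $a\ge0$ and $\langle u,Ku\rangle\le a$, then for every $v$,
\[
|\langle Hu,v\rangle|\le\frac Cm\sqrt{a\,Q(v)}+\frac C{m^2}\|u\|\,\|v\|.
\]
\end{lemma}

\begin{proof}
Extend all sequences by zero to $\mathbb Z$. The bilinear form of $A_j$ is then that of a convolution, with Fourier multiplier
\[
\widehat A_j(\omega)=\frac{\beta_je^{-i\omega}}{1-(1-\beta_j)e^{-i\omega}}
=\frac{\beta_j(\beta_j-\xi^2/2-i\sin\omega)}{\beta_j^2+(1-\beta_j)\xi^2},
\qquad \xi=|1-e^{i\omega}|.
\]
Fix $\omega$ with $\xi>0$. Let $p_j=\beta_j^2/(\beta_j^2+(1-\beta_j)\xi^2)$ and $P=\sum_jw_jp_j\in[0,1]$. Since $\beta_j\le1/2$ and $|\sin\omega|\le\xi$,
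\begin{equation}\label{eq:symbol}
P-\varepsilon\le\operatorname{Re}\widehat K\le P,
\qquad
|\operatorname{Im}\widehat A_j|\le2\min(\xi/\beta_j,\ \beta_j/\xi).
\end{equation}
Let $J$ be the smallest $j\in[m]$ with $\beta_j\le\xi$, or $J=m$ if there is none. Then \eqref{eq:symbol} gives $|\operatorname{Im}\widehat A_j|\le4\cdot2^{-|j-J|}$. The multiplier of $H_l$ is $2i\sum_{j\le l}\operatorname{Im}\widehat A_j$, whose modulus is at most $24$. This proves the first claim.

We have $p_j\ge1/2$ for $j<J$ and $p_j\le1/2$ for $j>J$. Put $r=\min(J-1,m-J)$. By Lemma~\ref{lem:weights}(b), both $P$ and $1-P$ are at least $r^3/(48m^3)$. One of them is at least $1/2$, so $P(1-P)\ge r^3/(96m^3)$. Lemma~\ref{lem:weights}(a) gives $w_j\le24(r+1+|j-J|)^2/m^3$. Therefore
\[
|\widehat H|\le8\sum_jw_j2^{-|j-J|}\le\frac{C(r^2+1)}{m^3}
\le\frac Cm\Bigl(\frac rm\Bigr)^{3/2}+\frac C{m^3}
\le\frac Cm\sqrt{P(1-P)}+\frac C{m^3}.
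\]
Apply Parseval's identity and Cauchy--Schwarz, attaching $\sqrt P$ to $\widehat u$ and $\sqrt{1-P}$ to $\widehat v$. By the first part of \eqref{eq:symbol}, we obtain
\[
|\langle Hu,v\rangle|\le\frac Cm\bigl(\langle u,Ku\rangle+\varepsilon\|u\|^2\bigr)^{1/2}Q(v)^{1/2}+\frac C{m^3}\|u\|\,\|v\|.
\]
The second claim follows from $\sqrt\varepsilon\le12/m$ and $Q(v)\le2\|v\|^2$.
\end{proof}

The next lemma compares the error in the price with the price itself, which may be very small. Products, quotients and square roots of sequences are taken entrywise.

\begin{lemma}[Asymmetry across blocks]\label{lem:weighted}
Let $\mu\in[0,2]^L$ be nonzero, and define the positive sequences
\[
(M_j\mu)_b=\sum_{s=1}^L\beta_j(1-\beta_j)^{|b-s|}\mu_s,\qquad \sigma=\sum_{j=1}^mw_jM_j\mu .
\]
Then
\[
\tfrac12\sigma-\varepsilon\le S\mu\le\sigma,\qquad
\frac1L\sum_b\frac{\mu_b}{\sigma_b}\le4,\qquad
\frac1L\sum_b\frac{(H\mu)_b^2}{\sigma_b}\le\frac C{m^2}.
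\]
\end{lemma}

\begin{proof}
Off the diagonal, $A_j+A_j^\top$ equals $M_j/(1-\beta_j)$, which lies between $M_j$ and $2M_j$. Its diagonal is zero, while the diagonals of the $M_j$ contribute $\varepsilon\mu_b\le2\varepsilon$ to $\sigma_b$. This proves the first claim.

For the second claim, partition $[L]$ into intervals $I$ of length $2^j$. Since $(1-\beta_j)^{2^j}\ge1/4$, we have $(M_j\mu)_b\ge\frac1{4|I|}\sum_{s\in I}\mu_s$ for $b\in I$. Summing within each interval gives
\begin{equation}\label{eq:ratio}
\frac1L\sum_b\frac{\mu_b}{(M_j\mu)_b}\le4 .
\end{equation}
Jensen's inequality gives $1/\sigma\le\sum_jw_j/(M_j\mu)$, and the second claim follows.

For the third claim, fix $l\le j$. Put $\phi=\sqrt{M_j\mu}$, $f=\mu/\phi$ and $\varrho=(1-\beta_l)^{-1/2}$. By \eqref{eq:ratio} and $\mu\le2$, we have $\|f\|^2\le8$. The triangle inequality in the exponent of $M_j$ gives $\phi_s/\phi_b\le(1-\beta_j)^{-|b-s|/2}\le\varrho^{|b-s|}$ for all $b,s$. Hence $|\phi_s/\phi_b-1|\le\varrho^{|b-s|}-1$. Write
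\[
\frac{(H_l\mu)_b}{\phi_b}=(H_lf)_b+\sum_s(H_l)_{bs}\Bigl(\frac{\phi_s}{\phi_b}-1\Bigr)f_s .
\]
The matrix in the last sum has absolute row and column sums at most
\[
2\sum_{i\le l}\sum_{s\ge1}\beta_i(1-\beta_i)^{s-1}(\varrho^s-1)
=2\sum_{i\le l}\frac{\varrho-1}{1-(1-\beta_i)\varrho}
\le4\sum_{i\le l}\frac{\beta_l}{\beta_i}\le8 .
\]
Here we used $\varrho-1\le\beta_l$ and $(1-\beta_i)\varrho\le\sqrt{1-\beta_i}\le1-\beta_i/2$. That matrix therefore has operator norm at most $8$, and Lemma~\ref{lem:phase} yields
\begin{equation}\label{eq:local}
\bigl\|H_l\mu/\sqrt{M_j\mu}\bigr\|\le32\|f\|\le C\qquad(l\le j).
\end{equation}
Let $W_l=\sum_{j\ge l}w_j$. Jensen's inequality gives $1/\sigma\le W_l^{-2}\sum_{j\ge l}w_j/(M_j\mu)$, so \eqref{eq:local} implies $\|H_l\mu/\sqrt\sigma\|\le C/\sqrt{W_l}$. Summation by parts gives $H=\sum_{l=1}^m(w_l-w_{l+1})H_l$. With $r=m+1-l$, Lemma~\ref{lem:weights} now shows that
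\[
\bigl\|H\mu/\sqrt\sigma\bigr\|\le C\sum_{l=1}^m\frac{|w_l-w_{l+1}|}{\sqrt{W_l}}
\le C\sum_{r=1}^m\frac{r/m^3}{(r/m)^{3/2}}\le\frac Cm .\qedhere
\]
\end{proof}

We now turn to the algorithm. Call an array $z'=(z'_{b,t})\in\X^{L\times L}$ \emph{admissible} if
\[
z'_{b,t}\in\lambda_b'\X\quad\text{for all }b,t,\qquad\text{where}\quad
c_b'=Q(z_b'),\quad\lambda'=\mathbf 1-\tfrac18Kc'.
\]
Since $c_b'\in[0,2]$, we always have $\lambda_b'\in[3/4,1]$.

\begin{lemma}[Invariants]\label{lem:invariants}
For any reports $g$, the array $z$ computed by Algorithm~\ref{alg:core} is admissible and all proposals lie in $\X$. Moreover, for every block $b$:
\begin{enumerate}
\item[(a)] $\nu_b\in[0,1/2]$ and $\mu_b=\frac1L\sum_th(y_{b,t})\in[0,2]$;
\item[(b)] $\langle y_b,z_b'-z_b\rangle\le(\lambda_b'-\lambda_b)\mu_b$ for every admissible $z'$;
\item[(c)] $\langle g_b,Kg_b\rangle\le\Lambda\mu_b+2\nu_b$.
\end{enumerate}
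\end{lemma}

\begin{proof}
Suppose that $c_s,\mu_s\in[0,2]$ for $s<b$. Then $\lambda_b\in[3/4,1]$ and $\nu_b\in[0,1/2]$. Because $\X$ is convex and contains the origin, both $z_{b,t}$ and $x_{b,t}$ lie in $\X$. In particular, $c_b\in[0,2]$.

The vector $y_{b,t}$ is the gradient of the objective in line 5 at its maximizer. Thus $z_{b,t}$ maximizes $y_{b,t}\cdot z$ over $\lambda_b\X$, that is, $y_{b,t}\cdot z_{b,t}=\lambda_bh(y_{b,t})$. This gives the formula for $\mu_b$. Also,
\[
0\le h(y_{b,t})\le h\bigl((Kg_b)_t\bigr)+\nu_b|z_{b,t}-x_{b,t}|\le1+2\nu_b\le2 .
\]
This completes the induction and proves admissibility and (a).

Part (b) follows from $y_{b,t}\cdot z'_{b,t}\le\lambda_b'h(y_{b,t})$. For (c), write $Kg_b=y_b+\nu_b(z_b-x_b)$. Since $g_{b,t}\in\Lambda\X$, we have $g_{b,t}\cdot y_{b,t}\le\Lambda h(y_{b,t})$. Finally, $g_{b,t}\cdot(z_{b,t}-x_{b,t})\le2$.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
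Let $z$ be computed from the true payoffs $g$. For every admissible $z'$,
\begin{equation}\label{eq:epoch}
\frac1L\sum_{b=1}^L\langle g_b,Kz_b'-Kz_b\rangle\le\frac{C\Lambda}{m^2}.
\end{equation}
The bound also holds with $Kz_b'$ replaced by a constant decision $x\in\X$.
\end{lemma}

\begin{proof}
Put $\delta_b=z_b'-z_b$ and $\rho_b=\sqrt{Q(\delta_b)}\le\sqrt8$. We have $K^\top=K-H$, $I-K=(I-S)-\frac12H$ and $Kg_b=y_b+\nu_b(I-K)z_b$. These identities give
\begin{equation}\label{eq:split}
\langle g_b,K\delta_b\rangle=\langle y_b,\delta_b\rangle+\nu_bQ(z_b,\delta_b)+R_b,
\qquad
R_b=-\langle Hg_b,\delta_b\rangle-\frac{\nu_b}2\langle Hz_b,\delta_b\rangle .
\end{equation}
Apply Lemma~\ref{lem:phase} to $u=g_b$, using Lemma~\ref{lem:invariants}(c) and $\|g_b\|\le\sqrt\Lambda$. Apply it also to $u=z_b$ with $a=1$. Since $\nu_b\le\sqrt{\nu_b}$ and $\|\delta_b\|\le2$, we get
\begin{equation}\label{eq:remainder}
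R_b\le\frac Cm\sqrt{\Lambda\mu_b+\nu_b}\;\rho_b+\frac{C\sqrt\Lambda}{m^2}.
\end{equation}

Next we sum the first term of \eqref{eq:split} over the blocks. Lemma~\ref{lem:invariants}(b) and the identity $c_b'-c_b=2Q(z_b,\delta_b)+\rho_b^2$ give
\[
\sum_b\langle y_b,\delta_b\rangle
\le-\frac18\sum_b\mu_b\bigl(K(c'-c)\bigr)_b
=-\sum_b(K^\top\mu)_b\Bigl(\frac14Q(z_b,\delta_b)+\frac18\rho_b^2\Bigr).
\]
Recall that $\nu=\frac14K\mu$ and $K^\top=S-\frac12H$. Hence
\begin{align}
\sum_b\langle g_b,K\delta_b\rangle
&\le\sum_b\Bigl[(H\mu)_b\Bigl(\frac14Q(z_b,\delta_b)+\frac1{16}\rho_b^2\Bigr)-\frac18(S\mu)_b\rho_b^2+R_b\Bigr]\notag\\
&\le\sum_b\Bigl[|(H\mu)_b|\,\rho_b-\frac18(S\mu)_b\rho_b^2+R_b\Bigr].\label{eq:curvature}
\end{align}
The second step uses $|Q(z_b,\delta_b)|\le\sqrt2\rho_b$, which is Cauchy--Schwarz for $Q$, and $\rho_b^2\le\sqrt8\rho_b$.

If $\mu=0$, then $\nu=0$, and \eqref{eq:epoch} follows from \eqref{eq:remainder} and \eqref{eq:curvature}. Otherwise, take $\sigma$ from Lemma~\ref{lem:weighted}. We have $\nu\le\frac12S\mu\le\sigma$ and $-\frac18(S\mu)_b\rho_b^2\le-\frac1{16}\sigma_b\rho_b^2+\varepsilon$. The $b$th summand in \eqref{eq:curvature} is therefore at most
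\[
e_b\rho_b-\frac{\sigma_b}{16}\rho_b^2+\frac{C\sqrt\Lambda}{m^2}
\le\frac{4e_b^2}{\sigma_b}+\frac{C\sqrt\Lambda}{m^2},
\qquad\text{where}\quad
e_b=|(H\mu)_b|+\frac Cm\sqrt{\Lambda\mu_b+\sigma_b}.
\]
By Lemma~\ref{lem:weighted},
\[
\frac1L\sum_b\frac{e_b^2}{\sigma_b}
\le\frac2L\sum_b\frac{(H\mu)_b^2}{\sigma_b}+\frac C{m^2}\Bigl(1+\frac\Lambda L\sum_b\frac{\mu_b}{\sigma_b}\Bigr)
\le\frac{C\Lambda}{m^2}.
\]
This proves \eqref{eq:epoch}.

For a constant decision $x$, put $q=Q(\mathbf 1)\in[0,1]$ and $z'_{b,t}=(1-q)x$. Then $c_b'\le q$, so $\lambda_b'\ge1-q$ and $z'$ is admissible. We have $(Kz_b')_t=(1-q)(K\mathbf 1)_t\,x$. The coefficient of $x$ lies in $[0,1]$ and has average $(1-q)^2\ge1-2q$. Replacing $Kz_b'$ by $x$ thus changes the left side of \eqref{eq:epoch} by at most $2q\le C/m^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the standard bound for projected online gradient ascent~\cite{zinkevich}. With step size $\eta$, gradients $v_t$ and iterates $u_t$ in a closed convex set, every $u$ in that set satisfies
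\[
\sum_tv_t\cdot(u-u_t)\le\frac{|u-u_1|^2}{2\eta}+\frac\eta2\sum_t|v_t|^2 .
\]
Consider the honest run. The sequence $x_t^{\mathrm o}$ has regret at most $\sqrt{\Lambda T}$. Applying the same bound to $\alpha_t$, whose gradients are at most $2$ in absolute value, gives
\begin{equation}\label{eq:mix}
\sum_tg_t\cdot x_t\ge\max\Bigl\{\sum_tg_t\cdot x_t^{\mathrm c},\ \sum_tg_t\cdot x_t^{\mathrm o}\Bigr\}-2\sqrt T .
\end{equation}
Hence $\Reg_T\le3\sqrt{\Lambda T}$.

Now consider a run on arbitrary reports $g'$, and mark its variables with tildes. Fix a complete epoch $I$, and let $s$ be its first round. By \eqref{eq:outer}, each of $\tilde\alpha_t$ and $\tilde x_t^{\mathrm o}$ moves by at most $T^{-1/2}$ per round. Since $|I|\le T^{1/4}$, every $t\in I$ satisfies
\begin{equation}\label{eq:frozen}
\Bigl|g_t\cdot\tilde x_t-g_t\cdot\bigl(\tilde\alpha_s\tilde x_t^{\mathrm c}+(1-\tilde\alpha_s)\tilde x_s^{\mathrm o}\bigr)\Bigr|
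\le(2+\sqrt\Lambda)\,T^{-1/4}.
\end{equation}
By Lemma~\ref{lem:invariants}, the proposals $\tilde x_t^{\mathrm c}$ in this epoch come from an admissible array. The point $\tilde x_s^{\mathrm o}$ is a constant decision. Lemma~\ref{lem:epoch} applies to both, so
\[
\sum_{t\in I}g_t\cdot\tilde x_t\le\sum_{t\in I}g_t\cdot x_t^{\mathrm c}+|I|\Bigl(\frac{C\Lambda}{m^2}+3\sqrt\Lambda\,T^{-1/4}\Bigr).
\]
In an incomplete final epoch, the two sums differ by at most $2T^{1/4}$. Summing over epochs and using \eqref{eq:mix} and $m\ge\frac1{16}\log_2T$, we obtain
\[
\sum_tg_t\cdot(\tilde x_t-x_t)\le\frac{C\Lambda T}{m^2}+3\sqrt\Lambda\,T^{3/4}+2T^{1/4}+2\sqrt T\le\frac{C\Lambda T}{\log^2T}.
\]
If $\X=-\X$, the negative of an admissible array is admissible, and $-\tilde x_s^{\mathrm o}\in\X$. Since \eqref{eq:frozen} is two-sided, the same argument applies to $-\tilde x_t$. \qed

\section{Proof of the lower bound}\label{app:lower}

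We construct a family of random payoff sequences $g^\theta$ that all have the same law. We then show that a user with true payoffs $g^\theta$, for a suitable $\theta$, profits on average from reporting $g^0$. In this appendix, $m=\lceil\log_2T\rceil$.

\subsection{The payoff process}

Identify round $t$ with the $m$-bit binary expansion of $t-1$, most significant bit first. For each nonempty binary string $v$ of length at most $m$, draw an independent $\zeta_v\sim N(0,1/m)$. For each string $u$ of length less than $m$, set $\zeta^*_{u1}=\zeta_{u0}$ and $\zeta^*_{u0}=-\zeta_{u1}$. Define
\[
U_t=\sum_{v\text{ a nonempty prefix of }t}\zeta_v,
\qquad
V_t=\sum_{v\text{ a nonempty prefix of }t}\zeta_v^* .
\]

\begin{lemma}\label{lem:tree}
For every $\theta$, the process $U\cos\theta+V\sin\theta$ has the same law as $U$. Moreover,
\[
\E U_t^2=\E V_t^2=1,\qquad \E[V_tU_t]=0,\qquad \E[V_tU_s]=\frac1m\quad\text{for all }s<t .
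\]
\end{lemma}

\begin{proof}
The map $\zeta\mapsto\zeta\cos\theta+\zeta^*\sin\theta$ rotates each pair $(\zeta_{u0},\zeta_{u1})$, so it preserves the law of $\zeta$. The variances are immediate. A term $\E[\zeta_v^*\zeta_{v'}]$ is nonzero only if $v$ and $v'$ have equal length and differ exactly in their last bit. No two prefixes of $t$ have this property. For $s<t$, there is exactly one such pair of a prefix of $t$ and a prefix of $s$. It is $v=u1$ and $v'=u0$, where $u$ is the longest common prefix, and it contributes $1/m$.
\end{proof}

Let $Z\sim N(0,1)$ be independent of $\zeta$, and put
\[
\Gamma_t^\theta=\tfrac12Z+\tfrac18(U_t\cos\theta+V_t\sin\theta),\qquad g_t^\theta=\sin\Gamma_t^\theta\in[-1,1].
\]
We abbreviate $\Gamma_t=\Gamma_t^0$. This variable has variance $17/64$, so
\begin{equation}\label{eq:moment}
\E|\Gamma_t|^3=2\sqrt{2/\pi}\,(17/64)^{3/2}<0.22 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

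Let $x_t=x_t(g^0)\in[-1,1]$, which is a function of $\Gamma_1,\dots,\Gamma_{t-1}$. Define
\[
\Psi(\theta)=\frac1T\sum_{t=1}^T\E\bigl[x_t\sin\Gamma_t^\theta\bigr].
\]
A user with payoffs $g^\theta$ who reports $g^0$ earns $T\Psi(\theta)$ in expectation. By Lemma~\ref{lem:tree}, $g^\theta$ has the law of $g^0$. So honest reporting earns $T\Psi(0)$ in expectation, and the two reports incur the same expected payment. Consequently,
\begin{equation}\label{eq:cycle}
\Gain_T^\pi\ge T\bigl(\Psi(\theta)-\Psi(0)\bigr)\qquad\text{for every }\theta .
\end{equation}

The decisions $x_t$ are bounded and do not depend on $\theta$. We may therefore differentiate under the expectation without any continuity assumption on the learner. The first two $\theta$-derivatives of $\Gamma_t^\theta$ are each distributed as $N(0,1/64)$, which gives
\begin{equation}\label{eq:second}
|\Psi''(\theta)|\le\frac18+\frac1{64}<\frac17 .
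\end{equation}

We next compute $\Psi'(0)=\frac1T\sum_t\E[x_t\,\frac18V_t\cos\Gamma_t]$. Let $N_t=\frac18V_t-\frac1{32m}Z$. By Lemma~\ref{lem:tree},
\[
\E[N_t\Gamma_s]=0\quad(s<t),\qquad \E[N_t\Gamma_t]=-\frac1{64m}.
\]
Write $\Gamma_t=\kappa N_t+\Gamma_t^\perp$ with $\kappa=\E[N_t\Gamma_t]/\E N_t^2$. All these variables are jointly Gaussian, so $N_t$ is independent of $(\Gamma_1,\dots,\Gamma_{t-1},\Gamma_t^\perp)$. Conditioning on that vector fixes $x_t$. Gaussian integration by parts in $N_t$ then gives
\[
\E[x_tN_t\cos\Gamma_t]=-\E[N_t\Gamma_t]\;\E[x_t\sin\Gamma_t]=\frac1{64m}\E[x_t\sin\Gamma_t].
\]
It follows that
\begin{equation}\label{eq:first}
\Psi'(0)=\frac{\Psi(0)}{64m}+\frac1{16m}\cdot\frac1T\sum_t\E\Bigl[x_t\,\frac Z2\cos\Gamma_t\Bigr].
\end{equation}

The regret bound makes both terms positive. Compare the learner with the fixed decision $\operatorname{sign}Z$. Using $|\sin a-a|\le|a|^3/6$ and \eqref{eq:moment},
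\[
\Psi(0)\ge\frac1T\sum_t\E[\operatorname{sign}(Z)\sin\Gamma_t]-\frac1{10}
\ge\frac12\sqrt{\frac2\pi}-\frac{0.22}6-\frac1{10}>0.26 .
\]
Using $|a\cos a-\sin a|\le|a|^3/3$, we also have
\[
\E\Bigl|\frac Z2\cos\Gamma_t-\sin\Gamma_t\Bigr|\le\frac18\E|U_t|+\frac13\E|\Gamma_t|^3<0.18 .
\]
The average in the last term of \eqref{eq:first} is thus at least $0.26-0.18=0.08$. Hence
\[
\Psi'(0)\ge\frac{0.26}{64m}+\frac{0.08}{16m}>\frac{0.009}m .
\]
Take $\theta=7\Psi'(0)$. Taylor's theorem and \eqref{eq:second} give
\[
\Psi(\theta)-\Psi(0)\ge\theta\Psi'(0)-\frac{\theta^2}{14}=\frac72\Psi'(0)^2>\frac1{4000m^2}.
\]
Together with \eqref{eq:cycle}, this proves the theorem. \qed

\section{Proofs for large games}\label{app:games}

\subsection{Proof of Theorem~\ref{thm:games}}

Fix a user $i$, and let $r_t=u_t^i(\cdot,a_t^{-i})$. When she is honest, write $p_t$ for her agent's distribution and $\hat r_t$ for its bits. By \eqref{eq:noise}, any distribution $p_t'$ that is determined before $\hat r_t$ is drawn satisfies
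\begin{equation}\label{eq:unbiased}
\E\bigl[\hat r_t\cdot(p_t'-p_t)\bigr]=\tfrac12\,\E\bigl[r_t\cdot(p_t'-p_t)\bigr].
\end{equation}
Her action is independent of the other current actions given the past, so her expected utility in round $t$ is $\E[r_t\cdot p_t]$. Apply the regret bound of Theorem~\ref{thm:upper} to each realization of $\hat r$, and use \eqref{eq:unbiased} with $p_t'$ a fixed point mass. This gives expected regret at most $6\sqrt{kT}$.

To bound the gain from lying, define a \emph{reference process}. It differs from the real process only in that each user $j\ne i$ computes her report as if $a_t^i=1$.

Fix any strategy of user $i$, and compare the laws of the complete transcript of actions, reports of $i$, and bits. Given the preceding transcript, the two processes differ only in the laws of the other agents' bits. For each such bit, the two Bernoulli parameters $q,q'$ lie in $[1/4,3/4]$ and differ by at most $\gamma/2$. Its conditional Kullback--Leibler divergence is therefore at most
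\[
\frac{(q-q')^2}{q'(1-q')}\le\frac43\gamma^2 .
\]
By the chain rule, the divergence between the transcripts is at most $\frac43nkT\gamma^2$. By Pinsker's inequality, the expectation of any $[0,1]$-valued function of the transcript changes by at most
\begin{equation}\label{eq:tv}
\gamma\sqrt{nkT}.
\end{equation}

In the reference process, the other agents evolve independently of user $i$. We can thus run an honest copy and a deviating copy of user $i$ against the same realization of the others, with independent coins for the two copies. Both face the same true reward vectors $r_t$. Let $p_t$ and $p_t'$ be their agents' distributions. Each realization of $p'$ is the output of \alg on some report sequence, so Theorem~\ref{thm:upper} gives
\[
\sum_t\hat r_t\cdot(p_t'-p_t)\le\frac{CkT}{\log^2T}
\]
on every realization. By \eqref{eq:unbiased}, the expected average gain in the reference process is at most $2Ck/\log^2T$. Returning to the real process costs \eqref{eq:tv} once for the honest strategy and once for the deviation. \qed

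\subsection{Proof of Corollary~\ref{cor:mediator}}

The mediator assigns the zero utility function to a user who opts out. It simulates the dynamics on the reported utility functions for $T=\lfloor(n\gamma^2)^{-1/2}\rfloor\ge256$ rounds. It then picks a uniformly random round and recommends to each user her action in that round, revealing nothing else. This takes $2nT$ utility evaluations.

A user who makes some report and applies a map $f$ to her recommendation earns
\[
\frac1T\sum_t\E\,u^i\bigl(f(a_t^i),a_t^{-i}\bigr).
\]
Opting out is the case of the zero report and a constant $f$. The bound \eqref{eq:tv} applies to this quantity, so it suffices to compare the two copies in the reference process.

With two actions, $f$ is the identity, the swap, or a constant. The identity is covered by the gain bound of Theorem~\ref{thm:upper}. The centered two-point simplex satisfies $\X=-\X$ and the swap acts on it by negation, so the last statement of that theorem covers the swap. Constant maps are covered by the regret bound. In each case, \eqref{eq:unbiased} and \eqref{eq:tv} bound the gain by
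\[
\frac C{\log^2T}+2\gamma\sqrt{2nT}\le\frac C{\log^2T}+2\sqrt2\,(n\gamma^2)^{1/4}
=O\Bigl(\frac1{\log^2(1/(n\gamma^2))}\Bigr).
\]
Randomized deviations are mixtures of these cases. \qed

\end{document}
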